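# Information Re-use Without a Preferred Basis: Decoupled Chains and Projected Free Fermions

Claude

*Autonomous unpublished manuscript*

Deep networks copy intermediate results, and can thereby describe a many-body state with exponentially less memory than a tensor network. Copying singles out a basis, so it is natural to ask how much of this advantage belongs to the state itself. We answer this for translation-invariant injective Matrix Product States (MPS) that are *regular*, meaning that some linear combination of their matrices is invertible. Suppose that, on sufficiently long chains, a network passing $m$ real numbers forward across a cut represents such a state. The representation may be exact in a random product basis, with a Lipschitz decoder, or have conditional fidelity $2/3$ on every product input, with a continuous encoder. We prove that, up to boundary conditions, the state is a product of $k$ interleaved chains, which either have bond dimension at most $\max\{56,m/k+3\}$ or are Gutzwiller-projected free fermions. Both mechanisms can give exponential savings. For every other state in the class with bond dimension $\chi>56$, no choice of depth or nonlinearity brings the memory below $\chi-3$, about half of what the MPS itself uses. The proof turns no-cloning into a constraint on a Lie group, whose action on the bond space must be a product of level-one representations. We also give a normal form for polynomial networks in a fixed basis with invertible MPS matrices, and a partial classification without regularity.

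*Introduction.–* Tensor Networks (TNs) and neural networks are two leading ways of writing down a many-body wave-function. An MPS [1] passes a vector along the chain and updates it linearly. A recurrent neural wave-function [2, 3] also passes a vector along the chain, but may update it by any rule. What this freedom buys is a basic question for both fields.

Levine, Sharir, Cohen and Shashua [4] traced the difference to the re-use of information. They proved that a TN can duplicate the vectors of one basis but not all vectors, and that deep networks, which duplicate freely, support more entanglement than their TN counterparts. Their construction contains an asymmetry. A network without re-use computes the overlap of a state with *every* product state. A network with re-use is identified with a state only on one-hot inputs, that is, in one basis.

Later work sharpened the comparison in a fixed basis. Neural networks simulate efficiently contractible TNs [5, 6], and a single latent variable can carry arbitrarily large entanglement when the decoder has high degree [7]. The number of bits that an autoregressive network must store is bounded below in terms of conditional distributions and conditional states [8, 9]. Representability is also known to depend strongly on the basis [10, 11]. To our knowledge, no earlier result identifies the states on which a nonlinear network keeps its advantage once the preferred basis is removed.

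In this paper we identify these states within the regular, translation-invariant, injective MPS. Two sources of advantage are familiar. Interleaving independent chains multiplies their bond dimensions but only adds their memories. Gutzwiller-projected free fermions [12] have determinant or Pfaffian amplitudes in every product basis, and a related structure makes planar-code and circle-graph states classically simulable [13, 14]. We prove that, up to a constant factor in memory, there is no third source. Neither fermions nor any symmetry is assumed.

Dichotomies with a free-fermion exception are known for Lie algebras generated by Pauli operators [15] and for planar counting problems [16]. Ours concerns arbitrary MPS matrices and nonlinear networks. Several ingredients are borrowed. Measuring memory by the dimension of a set of reachable states comes from realization theory [17, 18]. The action of measurements on the bond space is the correlation-space picture of [19]. The representations that contain a quadratic element are classical [20], as is the use of the Borsuk–Ulam theorem against continuous encoders [21]. Our contribution is to show that the network's memory is governed by this list of representations, and to convert the list into a classification of states.

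*Network memory and conditional states.–* For a state $\psi$ of $N$ sites with local dimension $d$, and vectors $u_j\in\mathbb C^d$, let

$$y(u_1,\dots,u_N)=\sum_{s_1,\dots,s_N}\psi(s_1,\dots,s_N)\prod_{j=1}^N(u_j)_{s_j}. \tag{1}$$

Fixing $u_1,\dots,u_t$ leaves an unnormalized *conditional state* $\varphi(u_1,\dots,u_t)$ of the other $N-t$ sites. A network has *memory $m$ at the cut $t$* if its output has the form

$$c(u_1,\dots,u_t)\,F\big(h(u_1,\dots,u_t);\,u_{t+1},\dots,u_N\big),\qquad h\in\mathbb R^m. \tag{2}$$

We call $h$ the encoder and $F$ the decoder. The scalar $c$ is free, which accommodates autoregressive models. The network's conditional state is the vector of values of $F(h;\cdot)$ on one-hot inputs.

A deep Recurrent Arithmetic Circuit (RAC) [4] with $L$ layers of $R$ complex channels has memory $2RL$. A one-dimensional overlapping convolutional network of fixed size with global product pooling also has memory independent of $N$. Its encoder consists of the inputs near the cut and the partial products in each channel.

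Requiring Eq. (1) on all inputs already has a cost, for any state.

**Claim 1** *(proof in supplementary material) If a network with a continuous encoder and memory $m$ at a cut computes Eq. (1) on all unit vectors, then the Schmidt rank of $\psi$ at that cut is at most $2^{m/2}$.*

Such networks therefore obey an area law at fixed memory. The unbounded entanglement per channel found in [4, 7] requires the restriction to one-hot inputs. Claim 1 still leaves room for an exponential advantage over an MPS, and our aim is to determine when it occurs.

We consider states

$$\psi_N(s_1,\dots,s_N)=\beta A^{s_N}\cdots A^{s_1}\alpha, \tag{3}$$

where the $A^s$ act on $V=\mathbb C^\chi$, with $\chi\ge2$, and the boundary vector $\alpha$ and covector $\beta$ are nonzero. Write $A(u)=\sum_su_sA^s$. The tensor is *injective* if its products of some length $\ell$ span $\mathrm{End}(V)$. Local expectation values far from the ends then have a limit independent of $\alpha$ and $\beta$ [1]. The tensor is *regular* if $A(u)$ is invertible for some $u$. The MPS itself is a linear recurrent network with memory $2\chi$.

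*Information re-use in a preferred basis.–* A *polynomial network with $m$ channels* updates $h\in\mathbb C^m$ by a time-independent polynomial map selected by the current spin, and has a polynomial output. Deep RACs are examples.

**Theorem 1** *(proof in supplementary material) Let $A$ be injective, with every $A^s$ invertible, and let one polynomial network with $m$ channels compute $\psi_N$ for all $N$. Then there is a finite automaton $q_t=\delta(q_{t-1},s_t)$ such that, for suitable nonzero boundary vectors,*

$$\psi_N(s)=c(q_N)\prod_{t=1}^Nw(q_{t-1},s_t)\prod_{a=1}^{\nu}f_a\big(M_a(q_{N-1},s_N)\cdots M_a(q_0,s_1)\big). \tag{4}$$

*Here $c$ and $w$ are scalars, and $\nu$ is independent of $N$. Each of the $\nu$ factors is one of the following:*

- *a minor of a product of matrices of size at most $2m+1$;*
- *a fermionic Gaussian amplitude on at most $m+1$ modes;*
- *an entry of a product of matrices whose size is bounded by an absolute constant.*

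The theorem does not bound the size of the automaton. Apart from that finite control, Eq. (4) has the form of a parton wave-function [22]. It is a pointwise product of simpler amplitudes, each reading its own copy of the input. The input duplication used in [4] to draw deep networks as TNs thus reappears as a normal form.

*Information re-use without a preferred basis.–* We consider three ways of removing the preferred basis.

**(a) All product inputs, approximately.** For infinitely many $N$, there is a network with a continuous encoder and memory $m$ at the cut $\lfloor N/2\rfloor$ with the following property. For all unit inputs with $\varphi\neq0$, its conditional state has fidelity (squared normalized overlap) at least $2/3$ with $\varphi$.

**(b) One random product basis, exactly.** Fix a decoder for the last $\ell$ sites that is locally Lipschitz jointly in $h\in\mathbb R^m$ and in $P$ real weights. Draw an independent Haar-random basis at each site. For some $N\ge(P+1)\chi^3+\ell$, with positive probability, some weights and some functions $h,c$ reproduce all amplitudes in that basis.

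**(c) One random uniform basis, exactly.** Let $d=2$, and let $A(u)^{-1}A(u')$ be diagonalizable whenever it is defined. Draw one Haar-random basis and use it at every site. With positive probability, some polynomial network with $m$ channels reproduces the amplitudes for all $N$.

Conditions (b) and (c) involve only one-hot inputs. Condition (b) places no restriction on the encoder. It covers ReLU, gated and multiplicative recurrent networks of any fixed size, with weights that may depend on the site and on the chosen bases.

A *Gutzwiller chain with $n$ bond modes* is obtained from a fermionic Gaussian MPS with $n$ modes per bond. Each site is projected onto its singly occupied subspace, which is then mapped linearly into $\mathbb C^d$. For $d\ge4$ we also allow sites with three modes projected onto even parity.

**Theorem 2** *(proof in supplementary material) Let $A$ be injective and regular, and suppose that (a), (b) or (c) holds. Then $\chi=D^k$ for some integers $D$ and $k$. For suitable nonzero boundary vectors, $\psi_N$ is a tensor product of $k$ MPS of bond dimension $D$, one on each residue class of sites modulo $k$. Moreover, at least one of the following holds:*

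*(i) $D\le\max\{56,\;m/k+3\}$;*

*(ii) all $k$ factors are Gutzwiller chains, with a number $n$ of bond modes independent of $N$.*

*Conversely, for these boundary vectors, a recurrent network with continuous cells computes Eq. (1) exactly with memory $4kD$. In case (ii), memory $2kn^2$ also suffices.*

Suppose that $\chi>56$ and that the state is neither a product of several interleaved chains nor a Gutzwiller chain. Each of (a)–(c) then forces $m\ge\chi-3$. The single linear layer given by the MPS is optimal up to a factor of about two.

The mechanism is no-cloning. The matrices $A(u)$ generate a Lie group, and the memory needed is governed by its smallest orbit in the bond space. This orbit can be much smaller than $\chi$ when $V$ has a large highest weight. Its points are then products of several copies of simpler data, as in Eq. (4). But $A(u)$ is linear in $u$, so the group contains straight lines. This forces each simple factor to act in a representation of level one, in the terminology of affine Lie algebras. These are the defining representations, the fermionic ones, and a few exceptional ones, of which the largest has dimension 56.

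Two examples, verified in the supplementary material, show both sides of the dichotomy. First, there are regular injective Gutzwiller chains with $k=1$, $\chi=2^n$ and memory $O(n^2)$ on all product inputs. Second, the two-dimensional cluster state on a helical cylinder of circumference $W\ge14$,

$$\psi(s)\propto\prod_t(-1)^{s_t(s_{t-1}+s_{t-W})}, \tag{5}$$

has memory $W$ in the computational basis, but requires $m\ge2^W-3$ under each of (a)–(c).

Without regularity, we classify the part of the bond space that survives a long measured region. Let $r$ be the limit, as $j\to\infty$, of the generic rank of $A(u_j)\cdots A(u_1)$. Fix a block length $b\ge\ell$. Write the matrix of a sufficiently long generic word as $\Phi\Psi$, with $\Psi:V\to\mathbb C^r$ and $\Phi:\mathbb C^r\to V$. Between two copies of this word, a block acts by

$$M(u)=\Psi A(u_b)\cdots A(u_1)\Phi. \tag{6}$$

**Theorem 3** *(proof in supplementary material) Let $A$ be injective. Suppose that, for infinitely many $N$, a network with a continuous encoder and memory $m$ at the middle cut computes Eq. (1) on all unit vectors. Then $M(u)$ is generically invertible. There are a fixed matrix $g$ and a factorization $\mathbb C^r=\bigotimes_iV_i$ such that every invertible $M(u)$ equals $g\bigotimes_iM_i(u)$. For each $i$, either $\dim V_i\le\max\{56,m/2+2\}$, or all $M_i(u)$ are restrictions to $V_i$ of fermionic Gaussian operators on at most $m/2+1$ modes.*

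*Discussion.–* These results separate two reasons why a network can be much smaller than an MPS. In a well-chosen basis, it can run discrete logic on the spins and multiply copies of simpler amplitudes. Without such a basis, and within the class of Theorem 2, only decoupling and projected free fermions remain. Two long-standing variational families, MPS and Gutzwiller states, thus emerge from a question about memory. This supports treating the choice of basis as part of the architecture [11], and using determinant or Pfaffian layers when no good basis is known.

The scope of the results should be kept in mind. They concern chains that are long compared with the bond dimension, and information passed in one direction across a cut. Condition (a) tolerates a constant error but demands it on every product input, while (b) and (c) are exact. We do not prove a bound at constant global fidelity in a single basis. For non-regular tensors, Theorem 3 leaves the short-range structure unclassified. Both questions remain open.

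---

[1] M. Fannes, B. Nachtergaele, and R. F. Werner, Commun. Math. Phys. **144**, 443 (1992); D. Pérez-García, F. Verstraete, M. M. Wolf, and J. I. Cirac, Quantum Inf. Comput. **7**, 401 (2007).

[2] G. Carleo and M. Troyer, "Solving the quantum many-body problem with artificial neural networks," Science **355**, 602 (2017).

[3] M. Hibat-Allah, M. Ganahl, L. E. Hayward, R. G. Melko, and J. Carrasquilla, "Recurrent neural network wave functions," Phys. Rev. Research **2**, 023358 (2020).

[4] Y. Levine, O. Sharir, N. Cohen, and A. Shashua, "Bridging many-body quantum physics and deep learning via tensor networks," arXiv:1803.09780; revised version in Phys. Rev. Lett. **122**, 065301 (2019).

[5] O. Sharir, A. Shashua, and G. Carleo, "Neural tensor contractions and the expressive power of deep neural quantum states," Phys. Rev. B **106**, 205136 (2022).

[6] D. Wu, R. Rossi, F. Vicentini, and G. Carleo, "From tensor-network quantum states to tensorial recurrent neural networks," Phys. Rev. Research **5**, L032001 (2023).

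[7] T. Wang, N. Paul, and L. Fu, "Entangling power of neural networks," arXiv:2608.05293 (2026).

[8] Y. Lu, S. Bharadwaj, D. Rathore, and D. Luo, "Information-theoretic scaling laws of neural quantum states," arXiv:2603.23468 (2026).

[9] D. Qian and J. Wang, "Memory requirements and learning horizons in autoregressive neural quantum states," arXiv:2612.36616 (2026).

[10] T.-H. Yang, M. Soleimanifar, T. Bergamaschi, and J. Preskill, "When can classical neural networks represent quantum states?" arXiv:2410.23152 (2024).

[11] N. Paul, K. Chen, J. K. Jiang, H. Zhao, and D. Luo, "Walshness: an intrinsic neural-network representability metric for quantum states," arXiv:2610.00505 (2026).

[12] M. C. Gutzwiller, Phys. Rev. Lett. **10**, 159 (1963); P. W. Anderson, Science **235**, 1196 (1987).

[13] S. Bravyi and R. Raussendorf, "Measurement-based quantum computation with the toric code states," Phys. Rev. A **76**, 022304 (2007).

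[14] B. Harrison, V. Iyer, O. Parekh, K. Thompson, and A. Zhao, "Fermionic insights into measurement-based quantum computation: circle graph states are not universal resources," arXiv:2510.05557 (2025).

[15] G. Aguilar, S. Cichy, J. Eisert, and L. Bittel, "Full classification of Pauli Lie algebras," arXiv:2408.00081 (2024).

[16] J.-Y. Cai, P. Lu, and M. Xia, "Holographic algorithms with matchgates capture precisely tractable planar #CSP," in *Proceedings of FOCS* (2010).

[17] E. D. Sontag, *Polynomial Response Maps* (Springer, 1979).

[18] Y. I. Benalioua, N. Lhote, and P.-A. Reynier, "Minimizing cost register automata over a field," arXiv:2307.13505 (2023).

[19] D. Gross and J. Eisert, "Novel schemes for measurement-based quantum computation," Phys. Rev. Lett. **98**, 220503 (2007).

[20] J.-P. Serre, "Groupes algébriques associés aux modules de Hodge–Tate," Astérisque **65**, 155 (1979); A. A. Premet and I. D. Suprunenko, "Quadratic modules for Chevalley groups over fields of odd characteristics," Math. Nachr. **110**, 65 (1983).

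[21] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," Manuscripta Math. **63**, 469 (1989).

[22] J. K. Jain, "Incompressible quantum Hall states," Phys. Rev. B **40**, 8079 (1989).

[23] J. E. Humphreys, *Linear Algebraic Groups* (Springer, 1975); W. Fulton and J. Harris, *Representation Theory* (Springer, 1991).

[24] V. G. Kac, *Infinite Dimensional Lie Algebras*, 3rd ed. (Cambridge University Press, 1990).

[25] D. T. Stephen, H. P. Nautrup, J. Bermejo-Vega, J. Eisert, and R. Raussendorf, "Subsystem symmetries, quantum cellular automata, and computational phases of quantum matter," Quantum **3**, 142 (2019).

## SUPPLEMENTARY MATERIAL

Closures are Zariski closures, and dimensions of varieties are complex. We use standard facts about algebraic groups and highest weights [23]. One is Borel's fixed-point theorem: a connected solvable group acting on a nonempty projective variety fixes a point. We also use that $U(d)$ is Zariski dense in the $d\times d$ matrices. A nonzero polynomial in the entries of independent Haar unitaries therefore vanishes with probability zero.

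For an injective MPS, the conditional state at the cut $t$ is the image of the *bond vector* $A(u_t)\cdots A(u_1)\alpha$ under a linear map $R_{N-t}$. This map is injective when $N-t\ge\ell$.

### A. Networks That Accept All Product Inputs

*Proof (of claim 1).* Let $X$ be the closure of the set of projective conditional states $[\varphi]$. It is irreducible, of some dimension $\nu$. Use affine coordinates $u_j=(1,z_j)$. At a generic point, choose $\nu$ scalar coordinates on which the differential of $[\varphi]$ has rank $\nu$, and freeze the others.

On a small ball in this slice, $[\varphi]$ is injective. By Eq. (2), $h$ determines $[\varphi]$, so $h$, evaluated on the normalized inputs, is injective on the ball too. Invariance of domain gives

$$2\dim X\le m. \tag{7}$$

The image of the slice is dense in $X$, so it spans the same space as all the conditional states. If $\nu_j$ of the chosen coordinates belong to site $j$, then $\varphi$ on the slice is a combination of $\prod_j(1+\nu_j)\le2^\nu$ monomials. The dimension of the span, which is the Schmidt rank, is at most $2^{m/2}$. □

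### B. The Normal Form in a Fixed Basis

*Proof (of theorem 1).* Run the network for $\ell$ more steps on every suffix, and apply a left inverse of $R_\ell$. This expresses the bond vector as a fixed polynomial function of the hidden state. Hence the closure $X\subset\mathbb P(V)$ of all bond vectors reached on one-hot inputs has dimension at most $m$.

Let $H$ be the closure in $GL(V)$ of the semigroup generated by the $A^s$. A closed subsemigroup of an algebraic group is a group, and $H$ preserves $X$. Since $H$ acts irreducibly, its identity component $H^0$ is reductive.

A Borel subgroup $\mathcal B\subset H^0$ fixes a point $[\alpha']\in X$. Thus $\alpha'$ is the highest weight vector of an irreducible $H^0$-submodule $V_\lambda$, and the orbit of $[\alpha']$ has dimension at most $m$. A simple factor acting nontrivially on $V_\lambda$ acts on this orbit with finite kernel. So does its maximal torus, and its rank is therefore at most $m$.

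Take $H/H^0$ as the state set of the automaton, with $q_0$ the identity coset. Borel subgroups are conjugate in $H^0$, so we can choose coset representatives $\tau_q$ that normalize $\mathcal B$, with $\tau_{q_0}=1$. Define

$$A^s\tau_q=\tau_{\delta(q,s)}\,\kappa(q,s),\qquad\kappa(q,s)\in H^0.$$

Let $\beta'\in V^*$ be a $\mathcal B$-eigenvector. Every $\beta'\tau_q$ is again one. Its restriction to $V_\lambda$ is thus $c(q)\beta_\lambda$, where $\beta_\lambda$ spans the unique $\mathcal B$-stable line in $V_\lambda^*$. With $f_\lambda(\kappa)=\beta_\lambda\kappa\alpha'$, we obtain

$$\beta'A^{s_N}\cdots A^{s_1}\alpha'=c(q_N)\,f_\lambda\big(\kappa(q_{N-1},s_N)\cdots\kappa(q_0,s_1)\big).$$

Lift the $\kappa(q,s)$ to a finite cover of $H^0$ that is a product of a torus and simply connected simple groups. The torus acts on $V_\lambda$ by a character, which gives $w(q,s)$.

On the semisimple part, write $\lambda=\omega_1+\dots+\omega_\nu$ as a sum of fundamental weights, with repetitions. Then $V_\lambda$ is generated by the product of the highest weight vectors in $\bigotimes_aV_{\omega_a}$, so $f_\lambda\propto\prod_af_{\omega_a}$. For a classical factor of rank at most $m$, the function $f_\omega$ is a minor in the defining representation, of size at most $2m+1$, or a matrix element between pure spinors, which is a Gaussian amplitude on at most $m+1$ modes. The exceptional groups have only finitely many fundamental representations. □

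### C. Groups That Contain Straight Lines

Below, $a$ and $\gamma$, with or without indices, denote linear combinations of fermionic creation and annihilation operators.

**Proposition 1** *Consider a family of linear spaces $\mathcal J\subset\mathrm{End}(V)$, each containing $1$. Let $G$ be the closed group generated by their invertible elements, and assume that $G$ acts irreducibly. Then its Lie algebra is $\mathfrak g=\mathbb C\oplus\mathfrak s_1\oplus\dots\oplus\mathfrak s_k$, and $V=\bigotimes_iV_i$, where $\mathfrak s_i$ is simple and acts irreducibly on $V_i$. Each $\mathcal J$ lies in one $\mathbb C\oplus\mathfrak s_i$, and each $i$ occurs for some $\mathcal J\ne\mathbb C$.*

*Let $O_i\subset\mathbb P(V_i)$ be the orbit of the highest weight line, and put $\mu_i=\dim O_i$ and $D_i=\dim V_i$. If $D_i>56$, one of the following holds.*

*(S) The cone over $O_i$ contains a linear space of dimension $\lfloor D_i/2\rfloor$, and $\mu_i\ge D_i-2$.*

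*(F) $V_i$ is a subspace of the Fock space of $n$ modes, with $n-1\le\mu_i\le n(n-1)/2$. The algebra $\mathfrak s_i$ acts by quadratic operators, and $O_i$ consists of Gaussian states. Every $\mathcal J\subset\mathbb C\oplus\mathfrak s_i$ in the family is spanned by*

$$1,\ \tfrac12[a,\gamma_1],\dots,\tfrac12[a,\gamma_e]\qquad\text{or by}\qquad1,\ \tfrac12[\gamma_1,\gamma_2],\ \tfrac12[\gamma_1,\gamma_3],\ \tfrac12[\gamma_2,\gamma_3]. \tag{8}$$

*The second form is needed only when $\dim\mathcal J=4$.*

*Proof.* **Step 1: each space acts on one factor.** The group $G$ is generated by irreducible sets containing $1$, so it is connected. It contains the scalars and acts irreducibly, so it is reductive with scalar center. This gives the decompositions of $\mathfrak g$ and $V$.

For $B\in\mathcal J$ and small $z$, we have $1+zB\in G$. Differentiating gives $(1+zB)^{-1}B\in\mathfrak g$, and expanding in $z$ gives

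$$\mathbb C[B]\subset\mathfrak g. \tag{9}$$

Write $B=c+\sum_iB_i$ with $B_i\in\mathfrak s_i$. For $i\ne j$, the component of $B^2$ in $\mathfrak{sl}(V_i)\otimes\mathfrak{sl}(V_j)$ is $2B_i\otimes B_j$. It vanishes by Eq. (9), so at most one $B_i$ is nonzero. A linear space contained in a finite union of subspaces lies in one of them, so $\mathcal J\subset\mathbb C\oplus\mathfrak s_i$ for some $i$. Every $i$ occurs, since otherwise $G$ would act trivially on $V_i$.

**Step 2: level one.** Fix $i$ and a nonscalar $B\in\mathcal J\subset\mathbb C\oplus\mathfrak s_i$. By Eq. (9), $\mathbb C[B]\subset\mathbb C\oplus\mathfrak s_i$.

We claim that $\mathfrak s_i$ contains some $x\ne0$ with $x^2=0$ on $V_i$. If $\mathbb C[B]$ contains a nonzero nilpotent, take a suitable power of it. Otherwise $\mathbb C[B]$ contains a nonscalar idempotent $Q$. Then $\mathrm{ad}\,Q$ is nonzero and diagonalizable on $\mathfrak s_i$, with eigenvalues among $0,\pm1$. An eigenvector with eigenvalue $\pm1$ satisfies $x=Qx(1-Q)$ or $x=(1-Q)xQ$, and so $x^2=0$.

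The square-zero elements form a closed cone that is invariant under conjugation. By Borel's theorem, it contains a highest root vector $x_\theta$. If $\lambda$ is the highest weight of $V_i$, the highest weight vector generates a module of dimension $\langle\lambda,\theta^\vee\rangle+1$ for the $\mathfrak{sl}_2$ associated with $\theta$. Since $x_\theta^2=0$ and $\lambda\ne0$,

$$\langle\lambda,\theta^\vee\rangle=1. \tag{10}$$

The solutions are the fundamental weights of comark one [24]:

| Algebra | Representations |
|---|---|
| $\mathfrak{sl}_n$ | $\Lambda^p\mathbb C^n$ |
| $\mathfrak{sp}_n$, $n$ even | the primitive part of $\Lambda^p\mathbb C^n$, $p\le n/2$ |
| orthogonal | vector, spin and half-spin |
| $G_2,F_4,E_6,E_7$ | dimensions $7,26,27,56$ |
| $E_8$ | none |

For a defining representation or its dual, $O_i$ is all of $\mathbb P(V_i)$ or a smooth quadric, which gives (S). When $D_i>56$, the remaining cases are:

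- exterior powers with $2\le p\le n/2$ and $n\ge8$ (after dualizing if necessary), where $\mu_i=p(n-p)$;
- primitive exterior powers with $2\le p\le n/2$ and $n\ge10$, where $\mu_i=p(n-p)-p(p-1)/2$;
- a half-spin representation of $\mathfrak{so}_{2n}$, or its restriction to $\mathfrak{so}_{2n-1}$, with $n\ge7$ and $\mu_i=n(n-1)/2$.

All assertions of (F) other than Eq. (8) follow from these descriptions.

**Step 3: spin representations.** Write $B=c+\omega$, with $\omega$ a bivector in the Clifford algebra. The degree-four part of $B^2$ is $\omega\wedge\omega$. The elements of degrees $0,2,4$ together act faithfully on a half-spin space, because the chirality element exchanges the degrees $j$ and $2n-j$. Equation (9) therefore gives $\omega\wedge\omega=0$, so $\omega$ is decomposable.

In a linear space of decomposable bivectors, the associated planes meet pairwise in lines. They therefore share a line or lie in one three-dimensional space. These are the two forms in Eq. (8). A proper subspace of $\Lambda^2\mathbb C^3$ is of the first form.

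**Step 4: exterior powers.** Write $B=c+\hat b$, where $\hat b$ is the second quantization of $b\in\mathrm{End}(\mathbb C^n)$. We show that $b$ is a scalar plus a matrix of rank at most one. In the $\mathfrak{sl}_n$ case, call every subspace admissible and put $H_v=\mathbb C^n$. In the symplectic case, admissible means isotropic, and $H_v=v^\perp$.

Let $E$ be an admissible $p$-plane. Its Plücker vector $e_E$ lies in the cone over $O_i$, so $(1+zB)e_E$ is decomposable for small $z$. In a basis adapted to $E$, the coordinates of this vector with two indices outside $E$ vanish. By the Plücker relations, the map $E\to\mathbb C^n/E$ induced by $b$ has rank at most one. It follows that

$$v,\ w,\ bv,\ bw\ \text{ are linearly dependent whenever }w\in H_v. \tag{11}$$

Indeed, if they were independent, we could extend $\langle v,w\rangle$ to an admissible $p$-plane meeting their span only in $\langle v,w\rangle$, and the induced map would have rank at least two. For $\mathfrak{sl}_n$ the extension exists because $p\le n-2$. In the symplectic case, choose it inside a generic Lagrangian of $\langle v,w\rangle^\perp/\langle v,w\rangle$. This quotient has dimension at least six, so a generic Lagrangian meets a given subspace of dimension at most two only in zero.

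If $b$ is nonscalar, choose $v$ with $v,bv$ independent, and let $\pi$ be the quotient map by their span. By Eq. (11), $\pi bw=\zeta(w)\pi w$ for every $w\in H_v$ with $\pi w\ne0$. The restriction of $\pi$ to $H_v$ has rank at least two. Comparing $w$, $w'$ and $w+w'$, for independent $\pi w$ and $\pi w'$, shows that $\zeta$ is constant. Thus $b'=b-\zeta$ maps $H_v$ into $\langle v,bv\rangle$, and has rank at most three.

Suppose that its rank is two or three. Choose $v'$ outside $\mathrm{im}\,b'$ and $\ker b'$, and in the symplectic case also outside $(\ker b')^\perp$. The space $\mathrm{im}\,b'+\mathbb Cv'$ has dimension at most four, so it does not contain $H_{v'}$. Nor does $\ker b'+\mathbb Cv'$. That space has dimension at most $n-1$, and equality with $v'^\perp$ would put $v'$ in $(\ker b')^\perp$.

Choose $w\in H_{v'}$ outside both spaces. Then $v',w$ are independent modulo $\mathrm{im}\,b'$, and $b'v',b'w$ are independent. This contradicts Eq. (11), so $\mathrm{rank}\,b'\le1$.

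The matrix $b'$ depends linearly on $B\in\mathcal J$, because three matrices of rank at most one cannot sum to a nonzero scalar. A linear space of matrices of rank at most one has a common image line or a common kernel. Hence $\hat b'$ is a creation operator times an annihilation operator, one of which is the same for all $B\in\mathcal J$. This gives the first form in Eq. (8). □

We write $O=\prod_iO_i\subset\mathbb P(V)$ for the highest weight orbit of $G$, $\hat O$ for its cone, and $\mu=\sum_i\mu_i$ for its dimension. By Borel's theorem, every nonempty closed $G$-invariant subset of $\mathbb P(V)$ contains $O$.

### D. The Structure of a Regular MPS

Let $A$ be injective and regular. Choose an invertible $g=A(u_*)$ and set $J_t(u)=g^{-t}A(u)g^{t-1}$. Then $J_t(u_*)=1$, and

$$A(u_t)\cdots A(u_1)=g^tJ_t(u_t)\cdots J_1(u_1). \tag{12}$$

Let $\mathcal J_t=\{J_t(u):u\in\mathbb C^d\}$, and let $G_t$ be the closed group generated by the invertible elements of $\mathcal J_1,\dots,\mathcal J_t$. These groups are connected and nested, so $G_{n_0}=G_{n_0+1}$ for some $n_0\le\chi^2$. Call this group $G$.

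Since $g^{-1}G_{n_0}g\subset G_{n_0+1}$, the matrix $g$ normalizes $G$. Consequently any $n_0$ consecutive spaces $\mathcal J_t$ generate $G$. By injectivity $G$ acts irreducibly, so Proposition 1 applies.

**Lemma 1** *For every $v\ne0$ and $t\ge\chi^3$, the set of points $[A(u_t)\cdots A(u_1)v]$ has dimension at least $\mu$.*

*Proof.* Let $Y_t$ be the closure of the set of points $[J_t(u_t)\cdots J_1(u_1)v]$ with invertible factors. These varieties are irreducible and nested. If $Y_t=Y_{t+n_0}$, then $Y_t$ is invariant under $n_0$ consecutive spaces, hence under $G$, and so contains $O$. Otherwise the dimension grows within $n_0$ steps. Finally, $\mu n_0\le\chi^3$. □

**Lemma 2** *The $k$ factors of Proposition 1 are isomorphic, with a common dimension $D$. For suitable nonzero boundary vectors, with $\alpha\in\hat O$, the state $\psi_N$ is a product of $k$ MPS of bond dimension $D$ on the residue classes modulo $k$. In case (F), they are Gutzwiller chains with $n$ bond modes.*

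*Proof.* Conjugation by $g$ permutes the algebras $\mathfrak s_i\subset\mathrm{End}(V_i)$ and sends $\mathcal J_t$ to $\mathcal J_{t+1}$. Every factor is acted on by some $\mathcal J_t$, so the permutation is a single cycle. The factors are therefore isomorphic, and $\mathcal J_t$ and $\mathcal J_{t'}$ act on the same factor exactly when $t\equiv t'\pmod k$.

Take $\alpha=\bigotimes_i\alpha_i$ with highest weight vectors $\alpha_i$, and $\beta=(\bigotimes_i\alpha_i^\dagger)g^{-N}$. Equation (12) gives the factorization.

In case (F), the $\alpha_i$ are Gaussian. For the first form in Eq. (8), give the site physical modes $f_0,\dots,f_e$, initially with only $f_0$ occupied. Put $\vartheta_0=f_0$, $\gamma_0=a$, and $\vartheta_s=f_s^\dagger$ for $s\ge1$. The $\vartheta_s$ anticommute among themselves and with the bond operators. The Gaussian operator $\exp(\sum_s\vartheta_s\gamma_s)$ therefore has, in degrees zero and two in $\vartheta$, the terms

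$$1-\sum_{s<s'}\vartheta_s\vartheta_{s'}\,\tfrac12[\gamma_s,\gamma_{s'}]. \tag{13}$$

Only the monomials $1$ and $\vartheta_0\vartheta_s$ leave the site singly occupied. Their coefficients span $\mathcal J_t$, so an on-site linear map recovers the matrices $J_t(u)$.

For the second form, use three initially empty modes and $\vartheta_s=f_s^\dagger$. Projection onto even parity retains exactly Eq. (13). In both cases the retained terms are separately even in the physical and the bond modes, so multiplying them along the chain produces no ordering signs. □

### E. Memory Bounds

*Proof (of theorem 2).* Lemma 2 gives the factorization. If $D\le56$, then (i) holds, and in case (F), (ii) holds. In case (S), it remains to prove $m\ge k(D-3)$. Under (b) and (c) we prove the stronger bound $m\ge\mu\ge k(D-2)$.

**Condition (a).** We construct a sphere of inputs whose antipodal points give nearly orthogonal conditional states.

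*Realizing families in $G$ by inputs.* Some power of $g$ acts on $G$ by an inner automorphism, and hence lies in $G$ by Schur's lemma. The argument of Lemma 1, applied to left multiplication on $G$, shows that the invertible products $J_j\cdots J_1$ are dense in $G$ for large $j$. For a suitable $j$, the map $\Pi_j(u)=A(u_j)\cdots A(u_1)$, on inputs with invertible factors, is thus dominant onto $G$.

There is then a dense open set $U\subset G$, each of whose points has a preimage at which $\Pi_j$ is a submersion. Since $UU=G$, the same holds for $\Pi_{2j}$ at every point of $G$. In particular $\Pi_{2j}$ is onto, and has a continuous section near $1$.

Let $\Gamma$ be a continuous map from a closed ball to $G$, with $\Gamma(0)=1$. It is the ordered product of the factors $\Gamma(lw/K)\,\Gamma((l-1)w/K)^{-1}$, for $l=1,\dots,K$. For large $K$, these are uniformly close to $1$. Hence $\Gamma(w)$ is realized by $2jK$ inputs that depend continuously on $w$.

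*The inner product.* By the Perron–Frobenius theorem for injective MPS [1], the forms $\|R_{N-t}v\|^2$, after normalization, converge to a positive definite form as $N-t\to\infty$. The limit is independent of $\beta$, and the convergence is uniform in $\beta$. When $\beta g^{N-t}$ is a product covector, Eq. (12) shows that the form is a tensor product over the $V_i$. The limit is therefore a tensor product too. Below, norms and orthogonality refer to its factors.

*The sphere.* In the cone over each $O_i$, choose a linear space $L_i$ of dimension $\lfloor D/2\rfloor$ and a unit vector $e_i\in L_i$. For $w_i\in L_i$ orthogonal to $e_i$, with $\max_i\|w_i\|\le1$, put

$$v(w)=\bigotimes_i(e_i+w_i).$$

The parameter $w$ ranges over a ball of real dimension $m_*=2k(\lfloor D/2\rfloor-1)$. On its boundary some $\|w_i\|$ equals one, so $v(w)$ and $v(-w)$ are orthogonal.

All the $v(w)$ lie in the orbit $G\,v(0)$. The orbit map is a fiber bundle and the ball is contractible. Hence $v(w)=\Gamma(w)v(0)$ for a continuous $\Gamma$ with $\Gamma(0)=1$.

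Let $N$ be large. Use the last $2jK$ inputs before the cut to realize $\Gamma(w)$. Use the preceding $2j$ inputs to bring the bond vector arbitrarily close to $v(0)$, and set all earlier inputs to $u_*$. This is possible because the closure of every nonzero orbit contains $\hat O$, and the Zariski and Euclidean closures of an orbit agree. Normalizing the inputs changes only scalar factors. We can thus arrange that antipodal boundary points give conditional states whose normalized overlap has modulus below $1/3$.

If $m<m_*$, the Borsuk–Ulam theorem gives an antipodal pair with the same value of $h$. The network assigns them the same conditional state. Its two fidelities sum to less than $4/3$, which contradicts (a). Hence $m\ge m_*\ge k(D-3)$.

**Condition (b).** Suppose that $m<\mu$, and put $K=P+1$. Condition on the bases at the last $\ell$ sites. Among the other sites, choose $K$ disjoint intervals of length $\chi^3$. Let the $i$th test word have the letter $1$ on the $i$th interval and $0$ elsewhere. Let $T$ map the bases to the $K$-tuple of projective conditional states of these words.

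Regard the input vectors at each site as the columns of an arbitrary complex matrix, so that $T$ is a rational map. Fix generic vectors for the letter $0$. The $i$th component of $T$ then depends only on the vectors for the letter $1$ in the $i$th interval. By Lemma 1, its image has dimension at least $\mu$. The generic complex rank of $T$ is therefore at least $K\mu$, and this rank is attained at almost every tuple of unitary matrices.

The tangent space of $U(d)$ spans the matrix space over $\mathbb C$. The restriction of $T$ to unitaries thus has real rank at least $K\mu$ almost everywhere.

On the other hand, the tuples that the decoder can produce are locally Lipschitz functions of $P$ weights and $K$ hidden states. They form a $\sigma$-compact set of Hausdorff dimension at most $P+Km<K\mu$. Near a point where $T$ has real rank at least $K\mu$, choose $K\mu$ target coordinates that make it a submersion. In these coordinates the decoder's set has Lebesgue measure zero, so its preimage is null. The network therefore succeeds with probability zero, which contradicts (b).

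**Condition (c).** Here $\mathcal J_1=\langle1,B\rangle$, with $B$ diagonalizable and nonscalar. On the distinct eigenspaces of $B$, the matrix $J_1(u)$ acts by pairwise non-proportional linear forms $l_j(u)$.

For a random basis $u_0,u_1$, both $A(u_0)$ and $A(u_1)$ are almost surely invertible, and $A(u_0)^{-1}A(u_1)$ has the eigenvalues $l_j(u_1)/l_j(u_0)$. Each nontrivial multiplicative relation among these is a proper algebraic condition. There are countably many such relations, so almost surely none holds. The powers of this matrix are then dense in the group of invertible elements of $\mathbb C[B]$.

The group $H$ of Section B, formed in this basis, thus contains every invertible $J_1(u)$. It also contains $g=A(u_0)J_1(u_0)^{-1}$, and hence $G$. The variety $X$ of that section contains $O$, so $\mu\le\dim X\le m$.

**The converse.** The matrix $g$ normalizes $G$, so it preserves $O$. Hence every invertible $A(u)$ preserves $\hat O$, and by continuity every $A(u)$ maps $\hat O$ into itself. Since $\alpha\in\hat O$, all bond vectors lie in $\hat O$.

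The closure of $\hat O-\hat O$ is a cone of dimension at most $2\mu+2$. The kernel of a generic linear map $\pi:V\to\mathbb C^{2\mu+2}$ meets it only at zero. Thus $\pi$ is injective on $\hat O$, and its inverse extends to a Lipschitz map $\sigma$ on $\mathbb C^{2\mu+2}$. The network

$$h_0=\pi\alpha,\qquad h_t=\pi A(u_t)\sigma(h_{t-1}),\qquad y=\beta\,\sigma(h_N)$$

is exact, and has memory $4\mu+4$. Finally, $\mu\le k(D-1)$ always, and $\mu\le kn(n-1)/2$ in case (F). □

### F. Tensors That Are Not Regular

*Proof (of theorem 3).* Split the generic word into two long halves, with matrices $E_1$ and $E_2$, so that $\Phi\Psi=E_2E_1$. Write $A_u=A(u_b)\cdots A(u_1)$. Generically $E_1$, $E_2$, $E_2E_1$ and $E_1A_uE_2$ all have rank $r$. Hence $\mathrm{im}\,\Phi=\mathrm{im}\,E_2$ and $\ker\Psi=\ker E_1$, and $M(u)$ has rank $r$. By injectivity, the matrices $M(u)$ span $\mathrm{End}(\mathbb C^r)$. The case $r=1$ is trivial, so assume $r\ge2$.

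Define $g=M(u_*)$ and $G$ as in Section D, with blocks in place of sites. For an invertible $M(u)$, let $u'$ vary in one slot and agree with $u$ in the others. The matrices $M(u)^{-1}M(u')$ form a linear space containing $1$, whose invertible elements lie in $G$. Changing one slot at a time expresses a generic $g^{-1}M(u)$ as a product of such elements. These spaces and their conjugates by powers of $g$ therefore generate $G$, and Proposition 1 applies. The proof of Lemma 1 applies unchanged.

Before the cut, alternate free blocks with copies of the fixed word, starting and ending with the latter. Precede this pattern by an initial segment whose bond vector is not annihilated by $\Psi$. Such a segment exists for every length at least $\ell$. For large $N$, Lemma 1 and Eq. (7) give $\mu\le m/2$.

Every invertible $M(u)$ lies in $gG$, and so has the stated tensor-product form. In case (S), $\dim V_i\le\mu+2$. In case (F), the factor acts by Gaussian operators on $n\le\mu+1$ modes. □

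### G. The Two Examples

**A Gutzwiller chain.** Let $\gamma_1,\dots,\gamma_{2n+1}$ be anticommuting involutions on $\mathbb C^{2^n}$. Their cyclic shift is an even permutation, so it is implemented by a spin group element $g$ with $g^{-1}\gamma_jg=\gamma_{j+1}$. Put $A^0=g$ and $A^1=g\gamma_1\gamma_2$.

Then $\mathcal J_t=\langle1,\gamma_t\gamma_{t+1}\rangle$. Ordered products over $2n$ consecutive sites give all even Clifford monomials, so $A$ is injective. The group $G$ consists of the scalar multiples of $\mathrm{Spin}(2n+1)$. Thus $k=1$ and $\mu=n(n+1)/2$, and the network of Section E has memory $O(n^2)$.

**The cluster state.** We use its description as a cellular automaton, in the spirit of [25]. The tensor of Eq. (5) acts on $W$ qubits by

$$A^s|y_1\cdots y_W\rangle=(-1)^{s(y_1+y_W)}|y_2\cdots y_W\,s\rangle.$$

In the computational basis it suffices to store the last $W$ spins. The matrix $g=A^0+A^1$ is proportional to a Clifford unitary, and $A^0-A^1=Z_Wg$. Hence $\mathcal J_t=\langle1,\Sigma_t\rangle$, with $\Sigma_t=g^{-t}Z_Wg^t$. Direct calculation gives

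$$\Sigma_{-W}=Z_{W-1}X_W,\quad\Sigma_{-j}=Z_{W-j}\ \ (0\le j<W),\quad\Sigma_j=X_j\ \ (0<j<W),\quad\Sigma_W=X_1X_W.$$

Any $2W$ consecutive $\Sigma_t$ generate all Pauli operators up to phase, so $A$ is injective. Also, $\Sigma_{t+W}\propto\Sigma_{t+1}\Sigma_{t-1}\Sigma_{t-W}$. Let $c_t=1$ if $\Sigma_t$ anticommutes with $\Sigma_0$, and $c_t=0$ otherwise. Over $\mathbb F_2$, the recurrence gives

$$\sum_{t\ge0}c_tx^t=\frac{x^W}{(1+x^{W-1})(1+x^{W+1})}.$$

In particular $c_W=c_{2W-1}=1$. Operators that do not commute act on the same factor, so $k$ divides both $W$ and $2W-1$. Thus $k=1$.

For $W\ge14$, we also have $c_t=1$ at the seven values $t=7W-6,7W-4,\dots,7W+6$. They lie among $W$ consecutive indices, so these $\Sigma_t$ commute and are independent. Their nested commutators with $\Sigma_0$ give $2^7=128$ linearly independent Pauli operators.

In case (F), Eq. (8) would express these eight generators through at most sixteen linear fermionic operators. They would generate a Lie algebra of dimension at most $\binom{16}{2}+1=121$. Case (F) is therefore excluded, and (S) holds with $D=2^W$. Section E gives $m\ge2^W-3$ under each of (a)–(c). □
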